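# One Round Suffices: A Correction and a Short Proof of Exact Recovery in Multiple Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery guarantee of Dennis, Pabbaraju, Simhadri and Jain [1, Theorem 3.1] for multiple instance learning. It asserts that alternating least squares with thresholding identifies every positive instance in $\log n$ rounds. The statement is false as printed: we give a one-dimensional example that meets all its hypotheses and on which the algorithm never selects a positive instance. A proof at full strength is therefore impossible. We instead prove the theorem under three additional conditions, and show that none of the three can be deleted. The corrected theorem has a stronger conclusion, since recovery is exact after one round. Its proof needs only standard concentration for the negative bags and a short argument from the normal equations.

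## 1 Introduction

**Recovering positive instances**: In multiple instance learning (MIL), labels are attached to bags of points. In the model of [1], a positive bag has $T$ points, of which only $k$ consecutive ones are truly positive. The algorithm first fits a linear classifier to the bag labels. It then repeatedly selects the best window in each positive bag and refits.

**The existing analysis**: The argument in [1] tracks the fraction of wrongly selected points through an initialization lemma and a contraction theorem. Each expands an inequality into four terms. Estimating them involves the Sherman–Morrison–Woodbury formula, a case distinction on the signal strength, and bounds on noise sums over data-dependent sets. Some of these estimates do not follow from the hypotheses (Remarks 1 and 2), and the conclusion can fail (Proposition 3.1).

**Our method**: We show that, under the corrected hypotheses, the first classifier already ranks the points correctly. We split each point into the empirical mean of its true class and a remainder, and whiten the remainders. All cross terms then vanish, and the normal equations force a gap between the two classes. The same lemma shows that the true positive set is a fixed point. No error recursion, rank-update formula or bound over subsets is needed.

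### 1.1 Related Work

**Least squares with noisy labels**: The decomposition into class means and within-class scatter is classical, and links least squares to Fisher's discriminant [2, §4.1.5]. That the discriminant direction survives random label noise goes back to Lachenbruch [3]; see also Manwani and Sastry [4, Corollary 1 and Remark 3]. Lemma A.2 is a quantitative, deterministic form of this idea for a classifier without an intercept.

**Training on bag labels**: Blum and Kalai [5] reduce MIL with independent instances to learning with one-sided noise. Doran and Ray [6] and Kozdoba et al. [7] show that training on bag labels can rank instances well. Our condition (B) is an approximate, first-moment analogue of the mixing assumption in [7]. Levien [8] studies fast convergence of EM iterations in a different, Gaussian regression model. We know of no earlier correction or alternative proof of the theorem in [1].

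## 2 Problem Formulation and Notation

There are $n\ge2$ positive bags and $n$ negative bags, each with $T$ points in $\mathbb R^d$. Both collections are indexed by $J=[n]\times[T]$. The set $S_*\subseteq J$ of *true positives* contains $k\ge1$ consecutive indices from each positive bag. We call the other points of the positive bags *background*. For distinct $\mu^+,\mu^-\in\mathbb R^d$, the data are

$$x_j^P=\mu^++g_j^P\ \ (j\in S_*),\qquad x_j^P=\mu^-+g_j^P\ \ (j\notin S_*),\qquad x_j^N=\mu^-+g_j^N .$$

The $g_j^N$ are i.i.d. from a distribution $\mathcal D$ with mean zero, identity covariance and sub-Gaussian norm

$$\psi=\sup_{\|u\|=1}\ \sup_{p\ge1}\ p^{-1/2}\big(\mathbb E|\langle u,g\rangle|^p\big)^{1/p}<\infty .$$

The $g_j^P$ are arbitrary, subject to $\|\sum_{j\in S}g_j^P\|\le\gamma|S|$ for all $S\subseteq J$. Equivalently, $\|g_j^P\|\le\gamma$ for all $j$.

For a $d\times2$ matrix $U$, let $s_{\min}(U)=\min_{\|v\|=1}\|Uv\|$. We write

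$$\Delta=\mu^+-\mu^-,\qquad \Gamma=\sqrt{1+\gamma^2},\qquad \sigma=s_{\min}([\mu^+\ \mu^-]).$$

## 3 Method

### 3.1 The Algorithm

The algorithm of [1, (3.1.2)] computes

$$w^0=\arg\min_w\sum_{j\in J}(1-\langle w,x_j^P\rangle)^2+\sum_{j\in J}(1+\langle w,x_j^N\rangle)^2 .$$

For $r\ge1$, the set $S_r$ takes from each positive bag a window of $k$ points with the largest total score under $w^{r-1}$. Then

$$w^r=\arg\min_w\sum_{j\in S_r}(1-\langle w,x_j^P\rangle)^2+\lambda\sum_{j\in J}(1+\langle w,x_j^N\rangle)^2 .$$

The display in [1] has $\lambda=1/T$, while its proof uses $\lambda=k/T$. We treat both. That display also indexes windows of $k+1$ points, which we read as $k$, since otherwise $S_r=S_*$ is impossible.

### 3.2 Analysis

Theorem 3.1 of [1] assumes, for a constant $C$ depending only on $\psi$, that

$$n\ge \frac{C^2dT}{k^2},\qquad \|\Delta\|^2\ge400\,C\,\Gamma^2(\|\mu^+\|+\|\mu^-\|)\log(nT).\tag{3.1}$$

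It concludes that $S_R=S_*$ for $R=\log n$, with probability at least $1-30/n^{20}$.

**Proposition 3.1.** *Let $\mathcal D$ be uniform on $\{\pm1\}$. For every $C$ there are instances satisfying (3.1), with $n$ arbitrarily large, in which $S_r\cap S_*=\emptyset$ for all $r\ge1$ with probability one.*

*Proof.* Take $d=k=1$, $n=T^2$, $\mu^-=0$, $\mu^+=T/2$, $\gamma=2$, and $g_j^P=-2$ for all $j$. The two choices of $\lambda$ agree. Condition (3.1) reads $T\ge C^2$ and $T^2/4\ge3000\,CT\log T$, so it holds for large $T$.

In every fit, the two labels have equal total weight. Hence $w$ has the sign of the mean of the points labeled $+1$ minus the mean of the points labeled $-1$. The latter mean is at least $-1$. The former is initially $-3/2$, so $w^0<0$. Whenever $w<0$, every bag selects a background point, whose value is $-2$. The next $w$ is then negative too. $\square$

The following is the corrected theorem.

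**Theorem 3.2.** *Let $C$ be sufficiently large, depending only on $\psi$. Assume $n\ge C^2dT/k^2$ and*

- **(A)** $\ \sigma\ge C\,\Gamma^2\sqrt{\log(nT)}$;
- **(B)** $\ \Big\|\dfrac1{nT}\displaystyle\sum_{j\notin S_*}g_j^P\Big\|\le\eta:=\dfrac{\min\{1,k\sigma/T\}}{200\,\Gamma}$;
- **(C)** $\ nT\ge C^2\gamma^2(d+\log n)$.

*Then, with probability at least $1-3/n^{20}$, we have $S_1=S_*$. On the same event, $S_r=S_*$ for all $r\ge1$ if $\lambda=k/T$, or if $\lambda=1/T$ and $\sigma\ge8\sqrt k\,\Gamma^2$.*

**Proposition 3.3.** *Fix any $C$ and any one of (A), (B), (C). There are instances with $n\to\infty$ and fixed $\mathcal D$ that satisfy (3.1) and the other two conditions, but for which $\Pr[S_r\ne S_*\text{ for all }r\ge1]$ stays bounded away from zero.*

Appendices A and B contain the proofs.

**Remark 1**: After (A.2.5) and (A.2.17), the proof in [1] uses $\sigma\ge\|\Delta\|/\sqrt2$ as a general fact. Together with (3.1), this would imply (A). However, testing on $(1,-1)/\sqrt2$ gives the opposite inequality, and $\sigma=0$ when the means are collinear.

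**Remark 2**: In (A.2.11) of [1], the arbitrary noise contributes $\gamma nk$ to the total noise, whereas the hypotheses allow $\gamma nT$. Condition (B) supplies the missing control. If the background noise is i.i.d. from $\mathcal D$, the mean estimate in Appendix A gives (B) with probability at least $1-n^{-20}$ under the other hypotheses. Assuming i.i.d. background alone does not rescue the printed theorem, as the first example in Appendix B shows.

**Remark 3**: Condition (C) follows from the original sample size bound if its constant may also depend on $\gamma$. No independence is required within positive bags, and their noise may even depend on the negative bags.

## 4 Conclusion

The printed guarantee in [1] fails, but a corrected version follows from one deterministic lemma and needs one round. Each added condition excludes a real failure of the algorithm. We do not claim that the conditions are necessary for each individual instance, or that the factor $\sqrt k$ for the weight $1/T$ is optimal.

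## A Proof of Theorem 3.2

### A.1 Preliminaries

The only probabilistic input is the following.

**Theorem A.1** ([9, Theorem 5.39 and Proposition 5.10]). *Let $G$ have $M\ge d$ i.i.d. columns from $\mathcal D$, with average $\bar g$. There are $K_0,c>0$ depending only on $\psi$ such that, for all $t\ge0$:*

1. *With probability at least $1-2e^{-ct^2}$, every unit vector $u$ satisfies $\big|\|G^\top u\|-\sqrt M\big|\le K_0\sqrt d+t$.*
2. *For each unit vector $u$, $\Pr[|\langle u,\bar g\rangle|\ge t]\le e^{1-cMt^2}$.*

Apply this to the $nT$ vectors $g_j^N$. The unit sphere has a $\frac12$-net of size at most $5^d$ [9, Lemma 5.2], and $\|\bar g\|$ is at most twice the maximum of $\langle u,\bar g\rangle$ over the net. So there is $K\ge1$, depending only on $\psi$, such that with probability at least $1-3/n^{20}$,

$$\|\bar g\|\le\varepsilon,\qquad(1-\varepsilon)_+^2\le\frac1{nT}\sum_j\langle u,g_j^N\rangle^2\le(1+\varepsilon)^2\quad\text{for all unit }u,\tag{A.1}$$

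where $\varepsilon=K\sqrt{(d+\log n)/(nT)}$.

Next consider a random pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ on a finite probability space, with $\mathbb Ey=0$. Let $\mathcal P$ be an event of probability $\alpha>0$ on which $y=1$, so that $\alpha\le\frac12$. Define

$$m^+=\mathbb E[x\mid\mathcal P],\qquad m^-=\mathbb E[x\mid\mathcal P^c],\qquad U=[m^+\ m^-].$$

Put $z=x-m^+$ on $\mathcal P$ and $z=x-m^-$ off $\mathcal P$. Finally, let $W=\mathbb E[zz^\top]$ and $h=\mathbb E[yz]$.

**Lemma A.2.** *Suppose that $W=I$ and that, for some $\kappa,\rho>0$,*

$$s_{\min}(U)\ge\kappa\ge12\rho,\qquad\|h\|\le\min\Big\{\frac{\alpha\kappa}6,\frac1{4\rho}\Big\}.$$

*Then the minimizer $w$ of $\mathbb E(y-\langle w,x\rangle)^2$ satisfies $\langle w,m^+-m^-\rangle>\rho\|w\|$.*

*Proof.* Let $s=(s^+,s^-)=U^\top w$. Since $z$ has mean zero both on and off $\mathcal P$, the normal equations $\mathbb E[x(y-\langle w,x\rangle)]=0$ read

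$$w=h+Uq,\qquad q=\big(\alpha(1-s^+),\ -\alpha-(1-\alpha)s^-\big).\tag{A.2}$$

Suppose that $s^+-s^-\le\rho\|w\|$. Taking the inner product of (A.2) with $w$ gives

$$\|w\|^2=\langle h,w\rangle+\alpha(s^+-s^-)-\alpha(s^+)^2-(1-\alpha)(s^-)^2\le(\|h\|+\alpha\rho)\|w\|.$$

Hence $\kappa\|q\|\le\|w-h\|\le2\|h\|+\alpha\rho\le\alpha\kappa/2$. Both coordinates of $q$ are thus at most $\alpha/2$ in absolute value, which forces

$$\tfrac12\le s^+\le\tfrac32,\qquad-\tfrac32\le s^-<0 .$$

The component of $w$ in the range of $U$ has norm at most $\|s\|/\kappa\le3/\kappa$. By (A.2), the orthogonal component has norm at most $\|h\|$. Therefore $\rho\|w\|\le\frac14+\frac14<s^+-s^-$, a contradiction. $\square$

### A.2 Main Proof

*Proof of Theorem 3.2.* We work on the event (A.1), and first check that $\varepsilon\le\eta$. Put $p=k/T$, so that $nT\ge C^2d/p^2\ge C^2$. Conditions (C) and (A), respectively, give

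$$\Gamma^2\frac{d+\log n}{nT}\le\frac2{C^2}+\frac{\log(nT)}{nT}\le\frac3C,\qquad 
\Gamma^2\frac{d+\log n}{nT}\le\frac{2\Gamma^2p^2\log(nT)}{C^2}\le\frac{2p^2\sigma^2}{C^4}.$$

Thus $C\ge3(200K)^2$ ensures $\varepsilon\le\eta\le1/200$, and also $\sigma\ge192\,\Gamma^2$.

**Applying the lemma**: Let $S$ be either $J$ or $S_*$. With probability $\frac12$, draw $x$ uniformly from the positive-bag points indexed by $S$ and set $y=1$. Otherwise, draw $x$ uniformly from the negative bags and set $y=-1$. The least squares solution $w$ is $w^0$ when $S=J$. When $S=S_*$, it is the refit on $S_*$ with $\lambda=k/T$.

Let $\mathcal P$ be the event that a true positive is drawn, so $p/2\le\alpha\le\frac12$. Put $b=|S|^{-1}\sum_{j\in S\setminus S_*}g_j^P$. Then $\|b\|\le\eta$, by (B) if $S=J$ and trivially if $S=S_*$. Using $\mathbb Ez=0$, we have

$$m^--\mu^-=\frac{b+\bar g}{2(1-\alpha)},\qquad h=\mathbb E[(y-1)z]=m^--\mu^--\bar g .$$

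It follows that

$$\|m^+-\mu^+\|\le\gamma,\qquad\|m^--\mu^-\|\le2\eta,\qquad\|h\|\le3\eta,\qquad s_{\min}(U)\ge\sigma-\Gamma\ge\sigma/2 .$$

For every unit vector $u$,

$$\frac14\le\frac{(1-\varepsilon)^2-\varepsilon^2}2\le u^\top Wu\le\frac{\gamma^2+(1+\varepsilon)^2}2\le\Gamma^2 .$$

Both inner inequalities use (A.1) and the fact that a mean minimizes squared deviation. For the lower one, keep only the negative bags and center them at their own mean. For the upper one, replace $m^\pm$ by $\mu^\pm$.

The whitened pair $(W^{-1/2}x,y)$ now satisfies Lemma A.2 with $\kappa=\sigma/(2\Gamma)$ and $\rho=8\Gamma$. Indeed, $s_{\min}(W^{-1/2}U)\ge\kappa\ge12\rho$, and

$$\|W^{-1/2}h\|\le6\eta\le\min\Big\{\frac{p\sigma}{24\Gamma},\frac1{32\Gamma}\Big\}\le\min\Big\{\frac{\alpha\kappa}6,\frac1{4\rho}\Big\}.$$

Its least squares solution is $W^{1/2}w$, so

$$\langle w,m^+-m^-\rangle>8\Gamma\|W^{1/2}w\|\ge4\Gamma\|w\|.\tag{A.3}$$

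**Recovery**: Every true positive lies within $2\Gamma$ of $m^+$, and every background point lies within $2\Gamma$ of $m^-$. By (A.3), each true positive scores strictly higher than each background point, so $w$ selects $S_*$. The case $S=J$ gives $S_1=S_*$. The case $S=S_*$ shows that $S_*$ is a fixed point when $\lambda=k/T$.

**The weight $\lambda=1/T$**: Let $L$ be the objective for the refit on $S_*$, divided by $n$, and let $w$ minimize it. Keep the means $m^\pm$ from the case $S=S_*$. There is a vector $v$ with $\langle v,\mu^\pm\rangle=\pm1$ and $\|v\|^2\le2/\sigma^2$. By (A.1) and $\sigma\ge8\sqrt k\,\Gamma^2$,

$$(1-\langle w,m^+\rangle)^2+(1+\langle w,m^-\rangle)^2+\tfrac12\|w\|^2\le L(w)\le L(v)\le\frac{2(k\gamma^2+2)}{\sigma^2}\le\frac1{16\Gamma^2}.$$

Hence $\langle w,m^+-m^-\rangle\ge\frac32>\sqrt2\ge4\Gamma\|w\|$, and $w$ again selects $S_*$. $\square$

## B Proof of Proposition 3.3

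In all three examples, $k=1$, so the two weights agree. The noise $\xi\sim\mathcal D$ is uniform on $\{\pm1\}^d$. Condition (3.1) and the two retained conditions hold for large $n$ by direct substitution.

We use two elementary facts. Rescaling a coordinate does not change least squares scores. Also, perturbing a linear system of fixed size by $o(1)$ changes its solution by $o(1)$, provided that its coefficients and its inverse are bounded. In the first two examples we work on the event $\|\bar g\|\le n^{-1/4}$, whose probability tends to one.

**Without (A)**: Let $d=T=\gamma=2$, let $4\mid n$, and take $\mu^-=n^3e_1$ and $\mu^+=(n^3+n^2)e_1$. The true positive has noise $2e_2$ in three quarters of the bags and $-2e_2$ in the rest. The background noise is zero.

After division by $n^3$, the first coordinate of every point is $1+o(1)$. So, uniformly over selected sets, the scores are within $o(1)$ of those from regressing $y$ on $(1,x_2)$. The negative bags keep the Gram matrices uniformly positive definite.

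If $x_2$ has mean $t>0$ over the points labeled $+1$, the slope $\operatorname{Cov}(y,x_2)/\operatorname{Var}(x_2)$ is at least $t/8-o(1)$. Initially $t=\frac12$. Every bag therefore selects its point with larger $x_2$, which is wrong in a quarter of the bags. Afterwards $t\ge\frac54$, so the same selection repeats forever.

The argument also applies, with probability tending to one, when the background noise is i.i.d. from $\mathcal D$. The initial mean is then $\frac12+o(1)$, and the later means are still at least $\frac54$.

**Without (B)**: Let $d=2$, $\gamma=1$, $T=D^3$ and $n=T^2$, for an integer $D\to\infty$. Take $\mu^+=De_1$, $\mu^-=De_2$, and $g_j^P=-e_1$ for all $j$. Here $\sigma=D=\|\Delta\|/\sqrt2$.

Divide the second coordinate by $D$. Background points become $(-1,1)$, points in negative bags become $(\xi_1,1+o(1))$, and true positives are $(D-1,0)$. In the initial fit, the true positives contribute $O(D^2/T)=o(1)$ to the averaged normal equations. Both that fit and any refit on background points alone thus have the limiting system

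$$\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}w=\begin{pmatrix}-1/2\\0\end{pmatrix},\qquad\text{with solution }w=\big(-\tfrac23,-\tfrac13\big).$$

Background scores tend to $\frac13$, while true positive scores tend to $-\infty$. No true positive is ever selected.

**Without (C)**: Let $d=T=3$, $\gamma=2\sqrt n$, $\mu^+=n^2e_1$ and $\mu^-=n^2e_2$. In the first positive bag, the true positive has noise $-2\sqrt n\,e_3$ and the two background points have noise $\pm\sqrt n\,e_3$. All other $g_j^P$ are zero. Let $Z=n^{-1/2}\sum_j\langle e_3,g_j^N\rangle$. We work on the event $-6\le Z\le-5$, whose probability has a positive limit by the central limit theorem.

Write $(a,b,c)=(n^2w_1,n^2w_2,\sqrt n\,w_3)$. In the first bag, the true positive scores $a-2c$ and the background scores $b\pm c$. In the other positive bags, these scores are $a$ and $b$. A point in a negative bag scores $b+c\xi_3/\sqrt n+(a\xi_1+b\xi_2)/n^2$.

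Divide the normal equations for $a$ and $b$ by $n$. Up to $o(1)$ in the coefficients, the initial fit satisfies

$$a=1,\qquad5b=-1,\qquad9c=2(a-1)-(1+b)Z .$$

Thus $c\ge\frac49-o(1)$ and $(b+c)-(a-2c)\ge\frac2{15}-o(1)$. The first bag selects the background point with score $b+c$, and every other bag selects its true positive. Up to $o(1)$ in the coefficients, the refit satisfies

$$a=1,\qquad b=-1,\qquad2c=1-b-(1+b)Z/3 .$$

So $c\to1$, and the scores $a-2c$, $b+c$, $b-c$ tend to $-1$, $0$, $-2$. The same points are selected again, and $S_r=S_1\ne S_*$ for all $r\ge1$. $\square$
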